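# Stable Hierarchical Representations of Directed Networks with Size-Independent Mean Distortion at Every Node

Claude

*Autonomous unpublished manuscript*

**Abstract—** Single linkage turns an $n$-node network into a hierarchy in a stable way, but its additive error can be about $\log_2 n$ times the ultranetwork constant $\mathrm{ult}(X)$ on most pairs of nodes. We show that stability does not force this. For each $\varepsilon\in(0,1]$ we give a deterministic method that converts any finite network, with possibly asymmetric real weights and a fully supported probability measure on its nodes, into an ultranetwork. The method uses polynomially many real operations, is invariant under relabeling, and is $O(\varepsilon^{-2})$-Lipschitz in the supremum norm and in the $\infty$-Gromov–Wasserstein distance. At every node and for every $\alpha\in(0,1]$, all but an $\alpha$-fraction of the incoming and of the outgoing weights have error at most $\big((1+\varepsilon)\log_2(1/\alpha)+O(\varepsilon^{-2})\big)\mathrm{ult}(X)$. No constant depends on $n$ or on the range of the weights. The coefficient $1+\varepsilon$ cannot be replaced by a number below $1$.

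## I. Introduction

A hierarchical summary of a network should be stable under perturbations of the data, and it should be close to the data whenever the data are nearly hierarchical. Smith, Chowdhury and Mémoli [1] study both requirements for single linkage on directed networks. They show that it is $1$-Lipschitz in the supremum norm and, extending Gromov's tree approximation argument [2], bound its error by $\log_2(2n)\,\mathrm{ult}(X)$. Here $\mathrm{ult}(X)$ is the largest violation of the strong triangle inequality.

Some pair of nodes may have to suffer an error of this order. Single linkage, however, can impose it on most pairs, because one long chain of cheap links merges everything that it passes through. This is the *chaining effect*. The usual remedies, average and complete linkage, are unstable [3]. We ask whether a stable method can confine the large errors to a few pairs.

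We answer this with a method that we call *witness linkage*. It adds to each link a penalty, which is small when many nodes certify that the link makes progress, and then applies single linkage. Fix $\varepsilon\in(0,1]$. On every finite network with a fully supported probability measure, the method has the following properties.

- It is Lipschitz, with a constant depending only on $\varepsilon$ (Theorem 2).
- It never underestimates a weight (Theorem 3).
- Its error has an exponential tail, in units of $\mathrm{ult}(X)$, in every row and every column. In particular, the mean error at each node is $O(\varepsilon^{-2})\,\mathrm{ult}(X)$ (Theorem 4).

The exponent of the tail is optimal up to the factor $1+\varepsilon$, even among unstable methods (Theorem 5). For the uniform measure, the worst-pair error is at most $((1+\varepsilon)\log_2 n+O(\varepsilon^{-2}))\,\mathrm{ult}(X)$, so the leading term in [1] is almost preserved. The constants are large, and we have not optimized them.

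**Related work.** Single linkage was characterized axiomatically in [3], and its directed version in [4]. Its error bound was refined for doubling metric spaces in [5].

For *symmetric* data, hierarchies with small mean error are known to exist. Abraham, Bartal and Neiman [6] embed every finite metric into an ultrametric with scaling distortion $O(\alpha^{-1/2})$. Combined with Frink's metrization lemma [7], this gives additive error $(\frac12\log_2(1/\alpha)+O(1))\,\mathrm{ult}(X)$ outside an $\alpha$-fraction of all pairs of distinct nodes. Chatterjee and Sloman [8] obtain size-independent mean error under an averaged hypothesis. Yim [9] makes their theorem quantitative, and also bounds the mean error for Gromov products of a finite $\delta$-hyperbolic space by $5\delta/2$. These constructions make arbitrary or random choices, and their guarantees include neither stability nor a bound at each node. Theorem 5 shows that the coefficient $\frac12$ is incompatible both with invariance under relabeling and with a bound at each node.

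Penalizing links in sparse regions is a familiar idea from density-based clustering of metric data [10], for which stability theorems exist [11]. Our "near" witnesses follow that idea. They do not suffice for directed data, where cheap links may have no cheap return paths. Random partitions also lose much of their strength there, since random embeddings into quasi-ultrametrics can require polynomial distortion [12].

Our proof adapts Frink's chain-splitting argument and uses a Vitali covering. It also uses a score analogous to the weighted number of wins in a tournament [13]. All proofs are in the Appendix.

## II. Networks and Chains

A *network* $(X,\omega)$ is a finite nonempty set with a function $\omega:X\times X\to\mathbb R$. A *measure network* also carries a probability measure $\mu$ with full support, which is uniform unless specified. Put $n=|X|$ and

$$\mathrm{ult}(X):=\max_{x,y,z\in X}\big[\omega(x,z)-\max(\omega(x,y),\omega(y,z))\big]\ge0.$$

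The network is an *ultranetwork* if $\mathrm{ult}(X)=0$. Symmetric ultranetworks are equivalent to treegrams [1, Theorem 6]. A *method* assigns to each measure network an ultranetwork $u$ on the same nodes. Its *mean error* is $\sum_{x,y}\mu(x)\mu(y)|u(x,y)-\omega(x,y)|$.

A *chain* is a sequence $c=(x_0,\dots,x_N)$ with $N\ge1$, repetitions allowed. Its *links* are the pairs $(x_{i-1},x_i)$, and $\mathrm{cost}(c)$ is the largest weight of a link. Let $\mathcal H(\omega)(x,y)$ be the least cost of a chain from $x$ to $y$. Then $\mathcal H(\omega)$ is the largest ultranetwork below $\omega$, and $\mathcal H$ is $1$-Lipschitz in the supremum norm. This is the single linkage method of [1] when no self-weight exceeds the weight of an incident link.

For networks $X,Y$ and a nonempty relation $R\subseteq X\times Y$, write

$$\mathrm{dis}_R(\omega_X,\omega_Y):=\max_{(x,y),(x',y')\in R}|\omega_X(x,x')-\omega_Y(y,y')|.$$

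We call $R$ a *correspondence* if it projects onto both $X$ and $Y$. The $\infty$-Gromov–Wasserstein distance [14] is half the minimum of $\mathrm{dis}_R$ over the supports $R$ of couplings of the two measures.

For an integer $k\ge0$, define

$$\Phi(k):=\max\{\omega(x_0,x_N)-\mathrm{cost}(x_0,\dots,x_N):1\le N\le2^k\}.$$

Halving a chain repeatedly gives $0\le\Phi(k)\le k\,\mathrm{ult}(X)$, as in [1], [2]. Also, $\Phi$ is nondecreasing, and it is constant once $2^k\ge n$. The *chain profile* $\varphi$ is the least concave function on $[0,\infty)$ with $\varphi(k)\ge\Phi(k)$ for all $k$. It is nondecreasing and piecewise linear, and

$$0\le\varphi(t)\le t\,\mathrm{ult}(X).\tag{1}$$

Changing the weights by at most $\zeta$ changes $\varphi(t)$ by at most $2\zeta$, *uniformly in $t$*. The function $t\,\mathrm{ult}(X)$ lacks this property, which is why we build the method from $\varphi$.

## III. The Witness Linkage Method

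Fix $\varepsilon\in(0,1]$ throughout, and set

$$a:=\varepsilon/100,\qquad K:=a^{-2}.$$

The *penalty* of a mass $m\in(0,1]$ is the nonincreasing function

$$p(m):=(1+\varepsilon)\,K\,\varphi\Big(3+\frac1K\log_2\frac1m\Big).$$

Define the round-trip weight and the asymmetry by

$$\rho(z,x):=\max(\omega(z,x),\omega(x,z)),\qquad g(z,x):=\omega(x,z)-\omega(z,x).$$

We think of $z$ as upstream of $x$ when $g(z,x)>0$. For a margin $\tau\ge0$ and a tolerance $v\ge0$, the *witness set* $W_{\tau,v}(x,y)$ consists of the nodes $z$ satisfying at least one of the following conditions.

- *Near:* $\min(\rho(z,x),\rho(z,y))\le\omega(x,y)+\tau+v$.
- *Crossed:* $g(z,x)\le v$, $\;g(z,y)\ge-v$, and $g(z,y)-g(z,x)\ge\tau-v$.

Thus a witness is either close to an endpoint in both directions, or is overtaken when one moves from $x$ to $y$.

The node $x$ is always a witness: it is near if $g(x,y)\le\tau$, and crossed otherwise. The witness set increases with $v$ and is defined by closed conditions, so the minimum below is attained. Set

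$$w(x,y):=\omega(x,y)+\sup_{\tau\ge0}\ \min_{v\ge0}\Big[p\big(\mu(W_{\tau,v}(x,y))\big)+\frac va-2\tau\Big].\tag{2}$$

The output of *witness linkage* is

$$u_X^{\mathcal W}:=\mathcal H(w).$$

**Proposition 1.** *For any measure network, $u_X^{\mathcal W}$ is an ultranetwork, and*

$$\omega(x,y)+p(1)\le w(x,y)\le\omega(x,y)+p(\mu(x)).$$

*Transposing the input transposes the output, so a symmetric input yields a treegram. The output can be computed with polynomially many in $n$ arithmetic operations, comparisons and logarithms.*

**Theorem 2 (Stability).** *Let $X,Y$ be measure networks, and let $R$ be the support of a coupling of their measures. Then*

$$\mathrm{dis}_R(u_X^{\mathcal W},u_Y^{\mathcal W})\le5K\,\mathrm{dis}_R(\omega_X,\omega_Y).$$

*In particular, the method commutes with measure-preserving relabelings. For two weight functions on the same $(X,\mu)$,*

$$\|u_1^{\mathcal W}-u_2^{\mathcal W}\|_{\ell^\infty(X\times X)}\le5K\,\|\omega_1-\omega_2\|_{\ell^\infty(X\times X)}.$$

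## IV. Distortion Bounds

The central fact is that the penalties remove the chaining effect: no chain of penalized links is cheaper than the original weight between its endpoints.

**Theorem 3 (No chaining).** *For any measure network, $u_X^{\mathcal W}\ge\omega$.*

At the same time, most penalties at each node are small.

**Theorem 4 (Distortion at every node).** *For any measure network, any $y\in X$ and any $\alpha\in(0,1]$,*

$$\mu\Big\{x:\ |u_X^{\mathcal W}(x,y)-\omega(x,y)|>\Big((1+\varepsilon)\log_2\frac1\alpha+7K\Big)\mathrm{ult}(X)\Big\}\le\alpha.$$

*The same holds with $(y,x)$ in place of $(x,y)$. Consequently, the $\mu$-mean error in each row and each column is at most $8K\,\mathrm{ult}(X)$, and ultranetworks are left unchanged. If $\mu$ is uniform, then*

$$\|u_X^{\mathcal W}-\omega\|_{\ell^\infty(X\times X)}\le\big((1+\varepsilon)\log_2n+7K\big)\mathrm{ult}(X).$$

**The cycle example.** For $n\ge5$, let $C_n$ be the network on $\mathbb Z/n\mathbb Z$ with $\omega(x,y)=\log_2\max(1,|x-y|)$, where $|x-y|$ is the cyclic distance.

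**Theorem 5 (Tightness).** *We have $\mathrm{ult}(C_n)=1$, and single linkage has mean error at least $\log_2n-4$ on $C_n$. Let $u$ be any ultranetwork on $C_n$ with mean error at most $M$, and let $1/n\le\alpha\le1/5$. Suppose that either*

1. *in each row and each column, $u-\omega>T$ on at most an $\alpha$-fraction of the entries; or*
2. *$u$ is rotation invariant, and $u-\omega>T$ on at most an $\alpha$-fraction of all pairs.*

*Then $T\ge\log_2(1/\alpha)-M-6$.*

A tail bound of the form in Theorem 4 bounds $M$ independently of $n$. Hence no method satisfies such a bound with a coefficient below $1$. For methods invariant under relabeling, this remains true if the exceptional fraction is measured over all pairs.

Single linkage has two further properties: it is monotone, and it is stable under arbitrary correspondences. Both must be given up.

**Proposition 6.** *Suppose that a method has mean error at most $C\,\mathrm{ult}(X)$ on all networks with the uniform measure, for a constant $C$. Then:*

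1. *it is not monotone in $\omega$, so it fails Property A2 of [1];*
2. *there is no $L$ such that $\mathrm{dis}_R(u_X,u_Y)\le L\,\mathrm{dis}_R(\omega_X,\omega_Y)$ for all $X,Y$ and all correspondences $R$.*

Finally, we obtain a stable form of Gromov's tree approximation. For a metric space with base point $o$, write $(x|y)_o=\frac12(d_X(o,x)+d_X(o,y)-d_X(x,y))$.

**Corollary 7.** *Let $(X,d_X)$ be a finite metric space with base point $o$ and a fully supported probability measure. Suppose that $(x|z)_o\ge\min((x|y)_o,(y|z)_o)-\delta$ for all $x,y,z$. Apply witness linkage to $\omega=-(\cdot|\cdot)_o$, and put*

$$d_T(x,y):=d_X(o,x)+d_X(o,y)+2u_X^{\mathcal W}(x,y)\quad(x\ne y),\qquad d_T(x,x):=0.$$

*Then $d_T$ is a tree metric and $d_T\ge d_X$. For each $y$ and $\alpha\in(0,1]$,*

$$d_T(x,y)-d_X(x,y)\le2\delta\big((1+\varepsilon)\log_2(1/\alpha)+7K\big)$$

*for all $x$ outside a set of measure at most $\alpha$. With $o$ and the measure fixed, $d_X\mapsto d_T$ is $16K$-Lipschitz in the supremum norm.*

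## V. Discussion

The factor $\log n$ in the distortion of a hierarchical representation is unavoidable for the worst pair. Witness linkage shows that a stable method need not incur it on average at any node, even for directed data.

The result is asymptotic. Since $K\ge10^4$, our bounds do not improve numerically on $\log_2(2n)\,\mathrm{ult}(X)$ at practical sizes. We do not know how small the constants can be made, or whether the coefficient $1$ can be attained exactly by a method with a size-independent Lipschitz constant.

## VI. Appendix

**Proof of Proposition 1.** Taking $\tau=0$ in (2) gives the lower bound on $w$. Taking $v=0$ and using $x\in W_{\tau,0}(x,y)$ gives the upper bound. Thus $w$ is finite, and $\mathcal H(w)$ is an ultranetwork.

Transposition preserves $\varphi$ and $\rho$ and negates $g$. The witness sets of $(y,x)$ in the transposed network are therefore those of $(x,y)$ in the original. Hence $w$ and $\mathcal H(w)$ are transposed.

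The values $\Phi(k)$ for $k\le\lceil\log_2n\rceil$, and the operator $\mathcal H$, are computed by min–max matrix products. Fix $(x,y)$. The least $v\ge0$ with $z\in W_{\tau,v}(x,y)$ is a piecewise linear function of $\tau$ with a bounded number of pieces. The $\tau$-axis splits into $O(n^2)$ points and intervals on which these $n$ functions are linear and have a fixed order. On each part, the minimum in (2) is a minimum of at most $n$ linear functions, and its supremum takes polynomially many operations to find. □

**Proof of Theorem 2.** First let $\omega_1,\omega_2$ be defined on the same $(X,\mu)$, with $\|\omega_1-\omega_2\|_\infty=\zeta$. The chain profiles differ by at most $2\zeta$, so the penalties differ by at most $4K\zeta$. The functions $\rho$ differ by at most $\zeta$, and the functions $g$ by at most $2\zeta$. Hence

$$W^{(1)}_{\tau,v}(x,y)\subseteq W^{(2)}_{\tau,v+4\zeta}(x,y).$$

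By (2), $w_2\le w_1+(1+4K+4/a)\zeta\le w_1+5K\zeta$. Exchanging the indices and applying $\mathcal H$ proves the supremum norm bound.

Next, suppose that $f:Z\to X$ pushes a fully supported measure on $Z$ forward to $\mu$. Give $Z$ the weights $\omega(f(\cdot),f(\cdot))$. Chains project and lift with unchanged cost, so $\varphi$ is unchanged. Witness sets in $Z$ are preimages of witness sets in $X$, and have the same masses. Thus the output on $Z$ is the pullback of the output on $X$. Apply this to the two projections of $Z=R$, equipped with the coupling, and use the first paragraph. □

### A. Proof of Theorem 3

We turn the weights into lengths satisfying the ordinary triangle inequality (Lemma 8). We then give a condition on links that keeps the endpoints of any chain at bounded distance (Lemma 9). Finally, we check that every link of small penalized weight satisfies it (Lemma 10).

**Setup.** Replace $\varphi(t)$ by $\varphi(t)+\sigma t$, with $\sigma>0$, in the definitions of $p$ and $w$. This changes $w$ by at most $2\sigma(3K+\log_2(1/\min_x\mu(x)))$. It therefore suffices to prove $\mathcal H(w)\ge\omega$ after the replacement and let $\sigma\to0$. In this subsection, $\varphi$ is thus concave, strictly increasing and unbounded, with $\varphi(0)=0$ and $\varphi(k)\ge\Phi(k)$.

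Define

$$\Psi(t):=\frac{K}{1-2a}\,\varphi(3+t/K)\qquad(t\ge0),$$

and extend $\Psi$ linearly to $t<0$ using its right derivative at $0$. Then $\Psi$ is a concave increasing bijection of $\mathbb R$ with $\Psi(0)>0$, and

$$p(2^{-t})=(1+100a)(1-2a)\,\Psi(t)\ge\Psi(t)\qquad(t\ge0).\tag{3}$$

The right derivative of $\varphi$ at $3$ is at most $\varphi(3)/3$, so every slope of $\Psi$ is at most $a^2\Psi(0)$.

Write $t_+=\max(t,0)$. For $t\in\mathbb R$ and $s\ge0$, we claim that

$$\varphi(s+3)\le a^2\Psi(t_+)+(1-2a)\big(\Psi(t)-\Psi(t-s)\big).\tag{4}$$

Let $b=3+t_+/K$, and let $\beta$ be the right derivative of $\varphi$ at $b$. Concavity gives $\varphi(s+3)\le\varphi(b)+\beta s$, and $\varphi(b)\le a^2\Psi(t_+)$. The right derivative of $\Psi$ at $t$ is $\beta/(1-2a)$, so $\Psi(t)-\Psi(t-s)\ge\beta s/(1-2a)$. This proves (4).

Now fix a level $\lambda\in\mathbb R$ and put

$$\ell(r):=2^{-\Psi^{-1}(\lambda-r)}.$$

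The function $\log_2\ell$ is increasing and concave, with slopes at least $1/(a^2\Psi(0))$. In particular,

$$\ell(r-s)/\ell(r)\ \text{ is nondecreasing in } r, \text{ for each } s\ge0.\tag{5}$$

The *length* of a chain is the sum of $\ell(\omega(x_{i-1},x_i))$ over its links. Let $d(x,y)$ be the least length of a chain from $x$ to $y$. Then $d$ is strictly positive, including on the diagonal. It satisfies the triangle inequality, and $d(x,y)\le\ell(\omega(x,y))$.

**Lemma 8.** *If $d(x,y)\le\ell(r)$, then $\omega(x,y)\le r+a\max(\lambda-r,\Psi(0))$.*

*Proof.* The function $\Gamma(t):=\Psi(t)-a\Psi(t_+)$ is continuous, increasing and unbounded above. It suffices to show, for all real $t$, that a chain from $x$ to $y$ of length at most $2^{-t}$ forces $\omega(x,y)\le\lambda-\Gamma(t)$. We use induction on the number of links. Since $\Gamma$ is increasing, we may assume that the length equals $2^{-t}$.

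Each link has weight at most $\lambda-\Psi(t)$, which settles the case of one link. In general, choose $s>0$ such that $t'=t+s$ satisfies $\Gamma(t')=\Psi(t)$. Lay the links end to end as half-open subintervals of $(0,2^{-t}]$, and mark those containing a multiple of $2^{-t'}$. At least one and at most $2^s$ links are marked.

Each maximal run of unmarked links has length at most $2^{-t'}$. By induction, the weight between its endpoints is at most $\lambda-\Gamma(t')=\lambda-\Psi(t)$. Replacing each run by one link gives a chain of cost at most $\lambda-\Psi(t)$ with at most $2^{s+1}+1\le2^{\lceil s\rceil+2}$ links. Therefore

$$\omega(x,y)\le\lambda-\Psi(t)+\varphi(s+3).$$

By the choice of $t'$,

$$\Psi(t'_+)-\Psi(t_+)\le\Psi(t')-\Psi(t)=a\Psi(t'_+).$$

Applying (4) at $t'$ now gives $\varphi(s+3)\le a(1-a)\Psi(t'_+)\le a\Psi(t_+)$. This completes the induction. □

For the next lemma, put $\gamma:=1-a$ and define

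$$D(x,y):=d(x,y)+d(y,x),\qquad B(c,r):=\{z:D(z,c)\le r\},$$

$$q(z,x):=\frac{d(z,x)}{D(z,x)},\qquad G(x,y):=\sum_z\mu(z)\big(q(z,x)-q(z,y)\big)_+.$$

Call a link $(x,y)$ *supported* if at least one of the following holds:

- (S1) $G(x,y)\ge d(x,y)^\gamma$;
- (S2) $\mu(B(c,r))\ge r^\gamma$ for some $c\in\{x,y\}$ and some $r\ge d(x,y)$.

**Lemma 9.** *If a chain from $x_0$ to $x_N$ consists of supported links, then $d(x_0,x_N)^\gamma\le50/a$.*

*Proof.* Define the score $h(x):=1-\sum_z\mu(z)q(z,x)\in[0,1]$, so that

$$h(y)-h(x)=G(x,y)-G(y,x).$$

We first bound the negative term. For any $x,y,z$, the perimeter $P=d(z,x)+d(x,y)+d(y,z)$ is at least both $D(z,x)$ and $D(z,y)$. Since $d(z,y)\le d(z,x)+d(x,y)$,

$$q(z,y)\le\frac{d(z,x)+d(x,y)}{P}\le q(z,x)+\frac{d(x,y)}{\max(D(z,x),D(z,y))}.$$

Let $R(c)$ be the largest $r\ge0$ with $\mu(B(c,r))\ge\frac a2r^\gamma$. It exists because the set of such $r$ is closed, bounded and contains $0$. For $c\in\{x,y\}$ and $r\ge\max(d(x,y),R(c))$, we obtain

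$$G(y,x)\le\sum_z\mu(z)\min\Big(1,\frac r{D(z,c)}\Big)=r\int_r^\infty\frac{\mu(B(c,s))}{s^2}\,ds\le\frac{r^\gamma}2.\tag{6}$$

Call a link $(x,y)$ *anchored* if $d(x,y)\le R(c)$ for one of its endpoints $c$. Condition (S2) implies this. A supported link that is not anchored therefore satisfies (S1), and (6) with $r=d(x,y)$ gives

$$d(x,y)^\gamma\le2\big(h(y)-h(x)\big).\tag{7}$$

Next we limit the number of anchored links. Go through the nodes with $R(c)>0$ in order of decreasing $R(c)$. Keep $c$ if the nonempty ball $B(c,R(c))$ is disjoint from the balls already kept. Write $c_i$ for the kept nodes and $R_i=R(c_i)$. By disjointness,

$$\sum_iR_i^\gamma\le2/a.$$

Assign each node $c$ with $R(c)>0$ to one index $i$ such that $R_i\ge R(c)$ and the two balls meet. Let $V_i$ be the set of nodes assigned to $i$. Each $c\in V_i$ has $D(c,c_i)\le2R_i$, so $d\le4R_i$ on $V_i\times V_i$. Call the pairs in $V_i\times V_i$ *jumps*.

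Among the chains from $x_0$ to $x_N$ made of supported links and jumps, take one with the fewest links. Any two of its positions lying in the same $V_i$ are consecutive, since otherwise a jump would shorten it. So at most three of its links have an endpoint in $V_i$.

If a link $(x,y)$ of this chain is anchored or is a jump, then for some $i$ it has an endpoint in $V_i$ and $d(x,y)\le4R_i$. By (6) with $r=4R_i$,

$$d(x,y)^\gamma\le(4R_i)^\gamma\le2\big(h(y)-h(x)\big)+8R_i^\gamma.$$

Every other link satisfies (7). Summing along the chain, and using the triangle inequality and subadditivity of $r\mapsto r^\gamma$, we conclude that

$$d(x_0,x_N)^\gamma\le2+24\sum_iR_i^\gamma\le50/a.\qquad\square$$

**Lemma 10.** *If $w(x,y)\le\lambda$, then $(x,y)$ is supported.*

*Proof.* Put $E:=\lambda-\omega(x,y)$ and $\eta:=2aE$. By (2) and (3), $E\ge p(1)\ge\Psi(0)>0$. The slope bound on $\log_2\ell$ gives

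$$\ell(r+\eta)\ge2^{2/a}\ell(r)\ge144\,\ell(r)\qquad\text{for all }r.\tag{8}$$

For $r\ge\omega(x,y)$, the error term in Lemma 8 is at most $aE<\eta$. Hence, for any nodes $z,z'$,

$$r\ge\omega(x,y)\ \text{ and }\ \omega(z,z')\ge r+\eta\quad\Longrightarrow\quad d(z,z')\ge\ell(r).\tag{9}$$

*The witnesses have large mass.* Take $\tau=9\eta$ in (2). There is $v\ge0$ with

$$p\big(\mu(W_{\tau,v}(x,y))\big)+v/a\le E+2\tau=(1+36a)E\le2E.$$

Thus $v\le\eta$. Let $W:=W_{9\eta,\eta}(x,y)$ and write $\mu(W)=2^{-t}$. Then $p(2^{-t})\le(1+36a)E$. By concavity of $\Psi$ and (3),

$$\Psi(t/\gamma)\le\frac{\Psi(t)}\gamma\le\frac{(1+36a)E}{(1+100a)(1-2a)(1-a)}\le(1-22a)E.$$

The last step uses $(1+100a)(1-25a)\ge1+50a$, which holds for $a\le1/100$.

Put $r_0:=\omega(x,y)+10\eta$, so that $(1-22a)E=\lambda-r_0-\eta$. By the definition of $\ell$ and by (8),

$$\mu(W)\ge\ell(r_0+\eta)^\gamma\ge12\,\ell(r_0)^\gamma.$$

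Suppose that $\{z:\rho(z,c)\le r_0\}$ has mass at least $4\ell(r_0)^\gamma$ for $c=x$ or $c=y$. This set lies in $B(c,2\ell(r_0))$, so (S2) holds with $r=2\ell(r_0)$. We may therefore assume that

$$W':=\{z\in W:\rho(z,x)>r_0,\ \rho(z,y)>r_0\}$$

has mass at least $4\ell(r_0)^\gamma$.

*Each remaining witness contributes to $G$.* Put $\kappa:=\ell(r_0-2\eta)/\ell(r_0)\le1$. We claim that

$$q(z,x)-q(z,y)\ge\kappa/4\qquad\text{for all }z\in W'.\tag{10}$$

Such a $z$ is not near, so it is crossed. Thus $g(z,x)\le\eta$ and $g(z,y)\ge-\eta$, and either $g(z,y)\ge4\eta$ or $g(z,x)\le-4\eta$. Transposing the network negates $g$ and replaces $q$ by $1-q$. Doing so and exchanging $x$ with $y$ interchanges the two cases and leaves (10) unchanged. So assume $g(z,y)\ge4\eta$.

Write $s=\rho(z,x)$ and $s'=\rho(z,y)=\omega(y,z)$. Both exceed $r_0$. Since $\omega(z,x)\ge s-\eta$, (9) gives

$$d(z,x)\ge\ell(s-2\eta)\ge d(x,y).$$

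Let $\xi:=d(z,x)/\ell(s)$. Then $\xi\ge\kappa$ by (5), and $q(z,x)\ge\xi/2$ because $D(z,x)\le2\ell(s)$. By (9), the triangle inequality and $\omega(z,y)\le s'-4\eta$, we also have

$$d(y,z)\ge\ell(s'-\eta),\qquad d(z,y)\le\min\big(2d(z,x),\ \ell(s'-4\eta)\big).$$

If $s'\ge s+2\eta$, then (8) gives

$$q(z,y)\le\frac{2d(z,x)}{\ell(s+\eta)}\le\frac\xi4.$$

If $s'<s+2\eta$, then (5) and (8) give

$$q(z,y)\le\frac{\ell(s'-4\eta)}{\ell(s'-\eta)}\le\frac{\ell(s-2\eta)}{\ell(s+\eta)}\le\frac\xi4.$$

This proves (10), and hence $G(x,y)\ge\kappa\,\ell(r_0)^\gamma$.

Finally, (5) gives $d(x,y)\le\ell(r_0-4\eta)\le\kappa^2\ell(r_0)$. Since $2\gamma\ge1$, we get $d(x,y)^\gamma\le\kappa\,\ell(r_0)^\gamma\le G(x,y)$, which is (S1). □

**Conclusion of the proof of Theorem 3.** Given $x,y$, take $\lambda=\mathcal H(w)(x,y)$. Some chain from $x$ to $y$ has $w\le\lambda$ on every link. By Lemmas 9 and 10, $d(x,y)\le(50/a)^2$.

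Since $\ell(\lambda-\Psi(0))=1$, the slope bound and $a\le1/100$ give

$$\ell\big(\lambda-\Psi(0)/2\big)\ge2^{1/(2a^2)}\ge(50/a)^2.$$

Lemma 8 now yields $\omega(x,y)\le\lambda-\Psi(0)/2+a\Psi(0)\le\lambda$. □

### B. Proof of Theorem 4

From here on, $\varphi$ is again the unmodified chain profile.

**Lemma 11.** *For any $y\in X$, $\tau\ge0$ and $m>0$, the set $Z=\{x:\mu(W_{\tau,0}(x,y))\le m\}$ has measure at most $3m$.*

*Proof.* Let $Z_1=\{x\in Z:g(x,y)\le\tau\}$ and $Z_2=Z\setminus Z_1$. If $Z_1$ is nonempty, choose $x\in Z_1$ maximizing $\rho(x,y)$. Every $z\in Z_1$ satisfies $\rho(z,y)\le\rho(x,y)\le\omega(x,y)+\tau$, and so is a near witness for $(x,y)$. Hence $\mu(Z_1)\le m$.

If $x,z\in Z_2$ and $g(z,x)\le0$, then $z$ is a crossed witness for $(x,y)$. Since $g$ is antisymmetric,

$$\tfrac12\mu(Z_2)^2\le\sum_{x\in Z_2}\mu(x)\,\mu\{z\in Z_2:g(z,x)\le0\}\le m\,\mu(Z_2).$$

Hence $\mu(Z_2)\le2m$. □

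*Proof of Theorem 4.* By Theorem 3, $\omega\le u_X^{\mathcal W}\le w$, so it suffices to bound $w-\omega$. Let $\delta=\mathrm{ult}(X)$. If $\delta=0$, then $p=0$ and $w=\omega$ by Proposition 1.

Suppose that $\delta>0$. Fix $y$ and $\alpha$, and put $m_j=\alpha2^{-j}/6$. By Lemma 11, every $x$ outside a set of measure at most $\sum_{j\ge0}3m_j=\alpha$ satisfies

$$\mu(W_{j\delta,0}(x,y))>m_j\qquad\text{for all integers }j\ge0.$$

Take such an $x$ and any $\tau\ge0$, and let $j=\lfloor\tau/\delta\rfloor$. Then $W_{j\delta,0}(x,y)\subseteq W_{\tau,\delta}(x,y)$. Choosing $v=\delta$ and using (1), we see that the minimum in (2) is at most

$$(1+\varepsilon)\delta\Big(3K+\log_2\frac1\alpha+j+3\Big)+\frac\delta a-2j\delta\le\delta\Big((1+\varepsilon)\log_2\frac1\alpha+7K\Big).$$

This proves the bound for $(x,y)$, and transposition gives it for $(y,x)$. Integrating over $\alpha$ bounds each mean by $(7K+2/\ln2)\delta\le8K\delta$. For uniform $\mu$, the exceptional set is empty when $\alpha<1/n$. Letting $\alpha\uparrow1/n$ gives the last assertion. □

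### C. Tightness and trees

**Proof of Theorem 5.** The triangle inequality for cyclic distance gives $\mathrm{ult}(C_n)\le1$, and the nodes $0,1,2$ give equality.

For every $r>0$, the fraction of pairs with $2^\omega\le r$ is at most $3r/n$. Integrating shows that the mean of $\omega$ is at least $\log_2(n/3)-1/\ln2\ge\log_2n-4$. Every ordered pair is joined by a chain of links $(x,x+1)$, which have weight $0$. Hence $\mathcal H(\omega)=0$, which proves the claim about single linkage. The bound on the mean also gives

$$\max u\ge\log_2n-4-M.$$

Assume condition 1 and let $k=\lceil\alpha n\rceil$. Then $2\alpha n<2k+1\le n$ and $k+1\le3\alpha n$. For each $x$, one of the $2k+1$ nodes $z$ with $|z-x|\le k$ has $u-\omega\le T$ at both $(x,z)$ and $(z,x+1)$. The strong triangle inequality gives

$$u(x,x+1)\le\log_2(3\alpha n)+T.$$

Following the cycle extends this bound to every ordered pair. Comparison with the lower bound on $\max u$ gives $T\ge\log_2(1/\alpha)-M-6$.

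If $u$ is rotation invariant, all rows and columns of $u-\omega$ have the same distribution of entries. So condition 2 implies condition 1. □

**Proof of Proposition 6.** The error bound forces the method to fix ultranetworks.

Suppose that it is monotone. Given $\omega$ and a pair $(x,y)$, let $\omega'$ equal $\omega$ at that pair and $\max\omega$ at every other pair. This is an ultranetwork above $\omega$, so the output $u$ for $\omega$ satisfies $u(x,y)\le\omega(x,y)$. As this holds for all pairs, $u\le\mathcal H(\omega)$. On $C_n$ the mean error is then at least $\log_2n-4$, a contradiction for large $n$.

Suppose instead that the inequality in part 2 holds, and let $u$ be the output on $C_n$. Since $\max u=\max_xu(x,x+1)$, some pair $(x,y)$ has error at least $\frac12\log_2\lfloor n/2\rfloor$. Form $Y$ by replacing each node in $\{x,y\}$ with $N$ copies and pulling back the weights. Then $\mathrm{ult}(Y)=1$.

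The projection to $C_n$ defines a correspondence of distortion zero, so the output on $Y$ is the pullback of $u$. As $N\to\infty$, its mean error tends to a limit of at least $\frac18\log_2\lfloor n/2\rfloor$. This exceeds $C$ for large $n$. □

**Proof of Corollary 7.** The network is symmetric, with ultranetwork constant at most $\delta$. Write $u=u_X^{\mathcal W}$. Off the diagonal, $d_T-d_X=2(u-\omega)$, so Theorems 3 and 4 give the error bounds. In particular, $d_T$ is positive off the diagonal.

Both $u(x,y)$ and $u(y,z)$ are at least $-d_X(o,y)$, because $u\ge\omega$. For distinct $x,y,z$, the strong triangle inequality therefore gives

$$d_T(x,y)+d_T(y,z)-d_T(x,z)\ge2d_X(o,y)+2\min(u(x,y),u(y,z))\ge0.$$

So $d_T$ is a metric. Off the diagonal, $u$ is an ultrametric up to an additive constant, and hence satisfies the four-point condition on distinct points. The terms $d_X(o,\cdot)$ contribute equally to the three sums in that condition. Thus $d_T$ satisfies it too, and a finite metric satisfying the four-point condition is a tree metric [15].

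A change of at most $\zeta$ in $d_X$ changes $\omega$ by at most $3\zeta/2$. By Theorem 2, it changes $d_T$ by at most $(2+15K)\zeta\le16K\zeta$. □
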